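\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Polynomial Convergence Time of Stochastic Gradient Descent\\ for One-Dimensional Deep Linear Networks with Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shamir showed that gradient descent, initialized near the identity, needs $\exp(\Omega(k))$ iterations to fit a negative slope with a one-dimensional linear network of depth $k$. We determine how far this lower bound extends to two ordinary features of training, minibatches and bias terms. With either feature alone it persists, and improves to $k^{\Omega(k)}$. With both, the number of iterations is $B/\eta^2$ up to factors polynomial in $k$, where $B$ is the batch size and $\eta$ is the step size. This holds for all $\eta$ below an inverse polynomial in $k$, with $B/\eta$ up to exponential in $k$. In particular, on a training set of two points, plain stochastic gradient descent converges in polynomial time, while full-batch gradient descent needs super-exponential time.
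\end{abstract}

\section{Introduction}

How the training time of a neural network depends on its depth is a basic question about gradient-based learning, and it is difficult even without non-linear activations. Much of the work on it therefore concerns \emph{linear} networks $\mathbf{x}\mapsto W_k\cdots W_1\mathbf{x}$. Gradient descent trains these in polynomial time from the identity when the target is positive definite \citep{bartlett}, and from a nearly balanced point whose loss is small enough \citep{arora}.

\citet{shamir} showed that some such condition is needed. If the layers are scalars initialized near $1$ and the target is negative, the product of the weights has to change sign. The weights shrink together, so the gradient becomes exponentially small long before any of them reaches zero, and convergence takes $\exp(\Omega(k))$ iterations. Later polynomial-time guarantees avoid this example by using wide hidden layers \citep{duhu,hu}, suitable input and output transformations \citep{zou}, or an output layer initialized at zero \citep{wu}. Shamir suggested that injecting noise might also help, but pointed out that this would not account for the success of unmodified methods.

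In this paper, we keep the width, the initialization and the target of that example, and inject no noise. We only restore two features that the model leaves out: gradients are computed on minibatches, and each layer has a bias term. Neither looks helpful. Without biases, the minibatch noise vanishes along with the gradient. On centered data the biases add no useful expressive power, and full-batch gradient descent never moves them from zero. Indeed, we prove that the lower bound survives each change separately. Our main result is that it does not survive both. For the training set $\{(1,-1),(-1,1)\}$ and step size $k^{-C}$, with $C$ a large constant, the number of iterations needed to reach a small constant loss is as follows:
\begin{center}
\begin{tabular}{l|cc}
 & without biases & with biases\\ \hline
full-batch gradient descent & $k^{\Omega(k)}$ & $k^{\Omega(k)}$\\
SGD with $B\le e^{k/25}$ i.i.d.\ samples per step & $k^{\Omega(k)}$ & $B\cdot k^{\Theta(1)}$
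\end{tabular}
\end{center}
Thus stochastic gradient descent (SGD) with a single sample takes polynomial time, and making the gradient more accurate \emph{increases} the number of iterations, in proportion to the batch size. The bounds with biases hold for every bounded, standardized distribution with a negative slope, with or without label noise. The reason is that noise in the biases shrinks the last weight faster than the others. SGD thereby finds, on its own, a point resembling the initialization that \citet{wu} designed by hand.

The drift behind this effect is well known. SGD noise penalizes sharpness near a manifold of minimizers \citep{blanc,damian,li}. It also breaks the conservation laws of gradient flow \citep{duhulee,kunin}, and can leave the outer layers of a linear network with different norms from the inner ones \citep{ziyin24}. Closest to our setting, \citet{ziyin23} show that in scalar networks without biases the noise makes the layers \emph{more} balanced, and \citet{chen} show that it can attract SGD to saddle points. See also \citet{corlouer} and \citet{nguegnang} for recent analyses of SGD on linear networks. Our contribution is to follow the drift through a change of sign, with every error polynomial in the depth, and to prove a matching lower bound.

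Finally, our results may be compared with those of \citet{du17}, who construct a function on which perturbed gradient descent is exponentially faster than gradient descent, and of \citet{daneshmand}, who show that SGD noise can replace the perturbation. In both, noise lets the iterate exploit negative curvature at a strict saddle. On the plateau that traps gradient descent here, the negative curvature is exponentially small. We are not aware of an earlier exponential separation between the training times of plain SGD and gradient descent on linear networks.

\section{Preliminaries}

\textbf{Notation.} Vectors are bold-faced, and $\norm{\cdot}$ is the Euclidean norm. A \emph{block} of $\bw$ is a product $w_iw_{i+1}\cdots w_j$ of consecutive coordinates, and empty products equal $1$. We write $\Delta X=X(t+1)-X(t)$, let $\E_t$ denote expectation given the first $t$ iterates, and omit the index $t$ when it is clear. Constants, including those in $\Ocal(\cdot),\Omega(\cdot),\Theta(\cdot)$, depend only on the data distribution and on $c_1,c_2$ below. The depth $k$ is always assumed to be sufficiently large.

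\textbf{The Network.} Given $\theta=(\bw,\bb)\in\mathbb{R}^{2k}$ and an input $x_0=x$, the network computes $x_i=w_ix_{i-1}+b_i$ for $i=1,\ldots,k$. Its output is $px+q$, where
\[
p=\prod_i w_i~,\qquad q=\langle\ba,\bb\rangle~,\qquad a_j=\prod_{i>j}w_i~.
\]
Note that $a_k=1$. We let $J$ be the Jacobian of $\ba$ with respect to $\bw$, and $\bmm=\nabla_{\bw}q=J^\top\bb$. The loss is $\frac12\E(px+q-y)^2$, where $(x,y)$ is drawn from a fixed distribution, for example the uniform distribution on a training set.

\begin{assumption}\label{as:data}
$x$ and $y$ are bounded, $\E x=\E y=0$, $\E x^2=1$, and $\E xy=-\beta<0$.
\end{assumption}

Let $\sigma^2=\E(y+\beta x)^2$, $\alpha=p+\beta$ and $\nu=\alpha^2+\sigma^2$. The suboptimality of $\theta$ is then
\[
F(\theta)=\tfrac12\alpha^2+\tfrac12q^2~.
\]
In particular, $F\geq\beta^2/2$ as long as all weights are positive.

\textbf{Stochastic Gradient Descent.} Each iteration draws $B$ independent examples $(x^{(j)},y^{(j)})$ and takes a gradient step of size $\eta$ on their average loss. With residuals $r_j=px^{(j)}+q-y^{(j)}$, the update is
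\begin{equation}\label{eq:sgd}
\Delta\bb=\zeta\ba~,\quad \Delta\bw=\zeta\bmm+\zeta'\nabla p~,\qquad\text{where}\quad
\zeta=-\frac{\eta}{B}\sum_j r_j~,\quad \zeta'=-\frac{\eta}{B}\sum_j r_jx^{(j)}~.
\end{equation}
By Assumption \ref{as:data},
\begin{equation}\label{eq:mom}
\E_t\zeta=-\eta q~,\qquad \E_t\zeta'=-\eta\alpha~,\qquad \E_t\zeta^2=\eta^2q^2+\eta^2\nu/B~.
\end{equation}
The case $B=\infty$ stands for full-batch gradient descent.

\textbf{Initialization.} We consider the following near-identity initializations.

\begin{assumption}\label{as:init}
For constants $c_1\in(0,1]$ and $c_2\geq1$, we have $\max_i|w_i(1)-1|\leq k^{-c_1}$, and every block of $\bw(1)$ lies in $[1/c_2,c_2]$.
\end{assumption}

This is the assumption of \citet{shamir}, with the bound on the full product extended to all blocks, since these now appear in the gradients of the biases. It covers the exact identity. For a large enough $c_2$, it also holds with probability arbitrarily close to $1$ for independent Gaussian weights with mean $1$ and variance at most $1/k$.

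\section{Convergence Time of Stochastic Gradient Descent}

Assumptions \ref{as:data} and \ref{as:init} are in force throughout. The proofs appear in Sec.~\ref{sec:proofs}.

\subsection{Networks Without Biases}

We first record that minibatches alone do not help.

\begin{theorem}\label{thm:nobias}
There is a constant $c>0$ for which the following holds. Suppose that the biases are fixed at zero, that $xy\leq0$ almost surely, and that $\eta\leq c$. Then for every batch size, almost surely, $F(\theta(t))\geq\beta^2/2$ for all $t\leq k^{ck}/\eta$.
\end{theorem}

The argument is essentially Shamir's: whichever examples are drawn, the weights stay close to one another. Following them down to size $k^{-\Omega(1)}$ gives the additional factor $\log k$ in the exponent.

\subsection{Networks With Biases}

When the biases are trained, the lower bound depends on the batch size.

\begin{theorem}\label{thm:lower}
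There is a constant $c>0$ for which the following holds. If $\norm{\bb(1)}\leq1/k$, then for every $\eta>0$ and $1\leq B\leq\infty$, with probability $1-\Ocal(\eta k+1/k)$,
\[
F(\theta(t))\geq\frac{\beta^2}{2}\qquad\text{for all}\quad t\leq\min\left\{\frac{B}{k^3\eta^2}~,~\frac{k^{ck}}{\eta}\right\}.
\]
\end{theorem}

The bound is meaningful for $\eta$ up to a small multiple of $1/k$, which is the order of the inverse curvature at initialization. For $B=\infty$ it is deterministic. Since it allows non-zero initial biases, the slowness of gradient descent is not an artifact of the invariant subspace $\bb=\mathbf{0}$.

\subsection{A Positive Result}

Our main theorem shows that the term $B/\eta^2$ is the true convergence time.

\begin{theorem}\label{thm:upper}
There are constants $C,\gamma>0$ for which the following holds. Suppose that $\bb(1)=\mathbf{0}$, $\eta\leq k^{-C}$ and $B\leq\eta e^{k/20}$, and let $T_0=k^CB/\eta^2$. Then with probability at least $1-\eta^\gamma$:
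\begin{itemize}
\item $F(\theta(t))\leq\eta^\gamma$ for some $t\leq T_0$.
\item If $\sigma=0$, then also $F(\theta(t))\leq\exp\left(-\eta k^{-C}(t-T_0)\right)$ for all $t\geq T_0$.
\end{itemize}
\end{theorem}

In this range of parameters, the time to reach any fixed suboptimality below $\beta^2/2$ is therefore between $k^{-3}B/\eta^2$ and $k^CB/\eta^2$, with probability $1-o(1)$. For noiseless data, $B=1$ and $\eta=k^{-C}$, accuracy $\epsilon$ is reached in $k^{\Ocal(1)}\max\{1,\log(1/\epsilon)\}$ iterations.

The intuition is as follows. While the slope is wrong, individual residuals are large, even for noiseless data. The gradient of $b_k$ is the residual itself, so the biases keep fluctuating on the plateau. On average, these fluctuations act on the weights like a penalty $\frac{\eta\nu}{4B}\sum_{j<k}a_j^2$. The last weight appears in every term of this penalty, and the first appears in none. As a result, $w_k$ is driven to zero within about $B/\eta^2$ iterations. The penalty shrinks the other weights too, and a constant-factor loss in each would again make the gradient exponentially small. The key step (\lemref{lem:profile}) shows that the later layers shield the earlier ones: the penalty reduces $w_i^2$ by only $\Ocal(1/(k-i))$. These losses sum to $\Ocal(\log k)$, so they cost the product only a polynomial factor. Enough gradient remains to push $w_k$ through zero, after which the other weights recover.

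\section{Multi-Dimensional Networks}

Our results concern scalar layers and near-identity initialization. We make no claim about Xavier initialization, where the product of the early layers is exponentially small from the start. As for matrices, a scalar layer with a bias is a triangular $2\times2$ layer acting on $(x,1)$. In a matrix network without biases, a direction that has already been fitted might play the role of the constant input. It is thus natural to ask whether SGD, started at the identity, learns in polynomial time the targets with negative eigenvalues on which gradient descent fails \citep{bartlett}. We leave this open.

\section{Proofs}\label{sec:proofs}

Every partial derivative of order $n$ of $p$ or $a_j$ is either zero or a product of at most $n+1$ blocks. The next lemma therefore controls these derivatives near an iterate.

\begin{lemma}\label{lem:block}
If all blocks of $\bw$ are at most $M\geq1$ in absolute value and $\norm{\bw'-\bw}_\infty\leq1/(kM)$, then all blocks of $\bw'$ are at most $3M$ in absolute value.
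\end{lemma}
\begin{proof}
Expand a block of $\bw'$ in the differences $w_i'-w_i$. A term with $n$ differences is at most $(kM)^{-n}M^{n+1}$, so the sum is at most $M(1+1/k)^k$.
\end{proof}

\subsection{Proof of \thmref{thm:nobias}}

Let $u=\min_iw_i^2$ and $\delta=4k^{-c_1}$. We claim that up to the first time that $u<\delta$, the weights are positive, $p\leq c_2$, and $|w_i^2-w_j^2|\leq\delta$ for all $i,j$. This holds initially. Suppose it holds at time $t$ and that $u\geq\delta$. Then $p\leq\min\{c_2,(2u)^{k/2}\}=\Ocal(u)$. Since $xy\leq0$, the number $s=-\zeta'p$ satisfies $0\leq s\leq\Ocal(\eta)p\leq u/4$. The update multiplies $w_i$ by $1-s/w_i^2\in[3/4,1]$, and
\[
w_i(t+1)^2-w_j(t+1)^2=(w_i^2-w_j^2)\left(1-\frac{s^2}{w_i^2w_j^2}\right).
\]
The claim follows. When $u$ first drops below $4\delta$, it still exceeds $2\delta$. From then until it drops below $\delta$, it decreases by at most $2s\leq\Ocal(\eta)(8\delta)^{k/2}$ per iteration. Hence the weights remain positive for $k^{\Omega(k)}/\eta$ iterations.

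\subsection{Proof of \thmref{thm:lower}}

We may assume that $\eta k$ is below a small constant, since otherwise the claim is vacuous. As $w_im_i=\sum_{j<i}a_jb_j$, \eqref{eq:sgd} gives the identity
\[
\Delta\Big(w_i^2-\sum_{j<i}b_j^2\Big)=2\zeta'p+(\Delta w_i)^2-\sum_{j<i}(\Delta b_j)^2~.
\]
With $G(t)=-2\sum_{s<t}\zeta'(s)p(s)$ and $V(t)=\sum_{s<t}\norm{\Delta\theta(s)}^2$, it follows that
\begin{equation}\label{eq:cons}
\left|w_i(t)^2-w_i(1)^2+G(t)\right|\leq\max\{\norm{\bb(t)}^2,\norm{\bb(1)}^2\}+V(t)~.
\end{equation}
Let $T$ be the integer part of the minimum in the theorem, and assume $T\geq1$. Let $\tau$ be the first time at which $t=T$, or some weight is non-positive, or one of the following fails:
\begin{equation}\label{eq:three}
\norm{\bb}^2\leq1/k~,\qquad V\leq1/k~,\qquad G\geq-1/k~.
\end{equation}

For $t<\tau$ we have $w_i^2\leq w_i(1)^2+3/k$ and $\norm{\bb}_1\leq1$. Thus $p$, $q$ and their first and second partial derivatives are $\Ocal(1)$, and every coordinate moves by $\Ocal(\eta)$. By \lemref{lem:block}, the Hessian of $F$ has norm $\Ocal(k)$ along the step. Consequently,
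\begin{align*}
\E_t\norm{\Delta\theta}^2&\leq\eta^2\norm{\nabla F}^2+\Ocal(k\eta^2/B)~,\\
\E_t\Delta F&\leq-\tfrac{\eta}{2}\norm{\nabla F}^2+\Ocal(k^2\eta^2/B)~,\\
\E_t\Delta\norm{\bb}^2&=-2\eta q^2+\norm{\ba}^2(\eta^2q^2+\eta^2\nu/B)\leq\Ocal(k\eta^2/B)~.
\end{align*}
Summing up to $\tau$, and using $T\eta^2/B\leq k^{-3}$ and $F(\theta(1))=\Ocal(1)$, we get $\E V(\tau)=\Ocal(\eta+k^{-2})$ and $\E\norm{\bb(\tau)}^2=\Ocal(k^{-2})$. The increments of $G$ have conditional mean $2\eta\alpha p\geq0$ and conditional variance $\Ocal(\eta^2/B)$. By the Markov and Chebyshev inequalities, \eqref{eq:three} still holds at time $\tau$ with probability $1-\Ocal(\eta k+1/k)$.

On this event, \eqref{eq:cons} gives $|w_i^2-(1-G)|\leq\delta:=5k^{-c_1}$ for all $i$ and $t\leq\tau$. Suppose that some $w_i(\tau)\leq0$. Then $|w_i(\tau)|=\Ocal(\eta)$, so $G(\tau)\geq1-2\delta$. Let $s<\tau$ be the last time with $G(s)<1-4\delta$. Then $G(s+1)\leq1-3\delta$. For $s<t<\tau$, all squared weights are at most $5\delta$, so $|\Delta G|\leq\Ocal(\eta)(5\delta)^{k/2}$. Hence $\tau\geq k^{\Omega(k)}/\eta$, which contradicts $\tau\leq T$ if $c$ is small enough. So $\tau=T$, and all weights are positive up to that time.

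\subsection{Proof of \thmref{thm:upper}}

We first show that the biases stay small and that the weights follow averaged dynamics. We then analyze these dynamics deterministically, before and after the last weight changes sign. Define
\[
\lambda=\eta/B\in[e^{-k/20},\eta]~,\qquad\rho=\lambda^{2/5}~,\qquad\kappa=\lambda^{1/10}~,\qquad\omega=\eta^{1/6}~,\qquad N=\eta^{-\gamma_0}~.
\]
We write $\Os(X)$ for a quantity of norm at most $N^cX$, where $c$ is a purely numerical constant. Finitely many such factors $N^c$ occur, and we fix $\gamma_0>0$ so small that all of them are at most $\eta^{-1/100}$. The constants in $\Ocal(\cdot)$, including those in exponents, will not depend on $C$. We can therefore choose $C$ last, so that $N$ exceeds every power of $k$ that appears.

Let $\tau$ be the first time at which $t\geq N/(\eta\lambda)$ or one of the following fails:
\begin{itemize}
\item[(R1)] $w_i\geq1/N$ for all $i<k$, and all blocks are at most $N$ in absolute value.
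\item[(R2)] $\norm{\bb}\leq\rho$.
\item[(R3)] $\alpha\geq1/N$.
\end{itemize}
Our goal is to show that $\tau\leq T_0$, and that (R3) is the condition that fails. Put
\[
P=\prod_{i<k}w_i~,\qquad\mu=\eta(\lambda+P)~,\qquad K=\norm{\ba}^2+\norm{\bmm}^2\geq1~.
\]
For $t<\tau$,
\begin{equation}\label{eq:basic}
\zeta,\zeta'=\Os(\eta)~,\qquad q,\bmm=\Os(\rho)~,\qquad\nabla p=\Os(P)~,\qquad\Delta P/P=\Os(\eta(\rho+P))~.
\end{equation}
By \lemref{lem:block}, all derivatives in the Taylor expansions below are $\Os(1)$. At time $\tau$ itself, we still have $w_i\geq1/(2N)$ for $i<k$, all blocks are at most $3N$ in absolute value, and $\alpha>0$.

\subsubsection{Averaging the Noise}

We split each update into two halves. The first moves to $(\bw+\zeta\bmm,\bb+\zeta\ba)$, and the second adds $\zeta'\nabla p(\bw)$ to the weights. After the first half, the value of $q$ is
\begin{equation}\label{eq:qstep}
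\left\langle\ba+\zeta J\bmm+\Os(\zeta^2\rho^2),\,\bb+\zeta\ba\right\rangle=q+\zeta K+\Os(\zeta^2\rho)~.
\end{equation}
Along the second half it changes by $\Os(\eta P(\rho+|\zeta|))$.

\begin{lemma}\label{lem:q}
With probability at least $1-\eta$, we have $q(t)=\Os(\sqrt\lambda)$ for every $t\leq\tau$ such that $P(t)\leq3\kappa$.
\end{lemma}
\begin{proof}
Let $X(s)=K(\zeta+\eta q)$ for $s<\tau$, and $X(s)=0$ afterwards. Each $X(s)$ is a sum of $B$ martingale differences of size $\Os(\eta/B)$. By Azuma's inequality, the sum of $X$ over a given interval of $n$ iterations is $\Os(\sqrt{n\eta\lambda})$, except with probability $2e^{-N^2/2}$. There are $e^{\Ocal(k)}$ intervals and $N\geq k$, so this holds for all of them with probability at least $1-\eta$. On this event, in particular, $\zeta=\Os(\eta\rho+\sqrt{\eta\lambda})$ before time $\tau$.

Suppose that $P(t)\leq3\kappa$, and let $t_0=\max\{1,t-\lceil N/\eta\rceil\}$. Applying the last bound of \eqref{eq:basic} backwards from $t$ shows that $P\leq4\kappa$ on $[t_0,t]$. Since $\kappa\rho=\sqrt\lambda$, on this interval
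\[
q(s+1)=(1-\eta K(s))\,q(s)+X(s)+\Os(\eta\sqrt\lambda)~.
\]
Unroll this recursion. The initial term is zero if $t_0=1$, and is at most $e^{-N}\leq\lambda$ otherwise. The error terms contribute $\Os(\sqrt\lambda)$. The coefficients of the $X(s)$ lie in $[0,1]$ and increase with $s$. Summation by parts bounds their contribution by $\max_{t_0\le s<t}|X(s)+\cdots+X(t-1)|=\Os(\sqrt\lambda)$.
\end{proof}

Let $\tau'$ be the minimum of $\tau$ and the first time at which the bound of \lemref{lem:q} fails. For $t<\tau'$ we have $q^2=\Os(\lambda+P)$, because $\rho^2\leq P$ when $P>3\kappa$. So by \eqref{eq:mom},
\begin{equation}\label{eq:zeta}
\E_t\zeta^2=\eta\lambda\nu+\Os(\eta\mu)~.
\end{equation}
The next two lemmas add correction terms that cancel the fast fluctuations, as in the perturbed test function method \citep{kushner}. Let $\bh=J^\top\ba=\frac12\nabla\norm{\ba}^2$.

\begin{lemma}\label{lem:w}
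We have $\E\sum_{t<\tau'}\mu(t)=\Os(1)$. Moreover, there is a sequence $\bv(t)$ with $\bv(1)=\bw(1)$ and
\begin{equation}\label{eq:v}
\Delta\bv=-\eta\alpha\nabla p-\tfrac12\eta\lambda\nu\bh+\Os(\eta^{1/5}\mu)\qquad(t<\tau')~,
\end{equation}
with the right-hand side evaluated at $\theta(t)$, such that with probability $1-\Os(\sqrt\eta)$, both $\max_{t\leq\tau'}\norm{\bv-\bw}\leq2\eta^{1/4}$ and $\sum_{t<\tau'}\mu(t)=\Os(1)$.
\end{lemma}
\begin{proof}
Let $\tilde\bw=\bw-b_k\bmm+\frac12b_k^2\bh$. The first half of the update adds $\zeta$ to $b_k$, adds $\zeta\bh+\Os(|\zeta|\rho(\rho+|\zeta|))$ to $\bmm$, and adds $\Os(|\zeta|\rho)$ to $\bh$. Up to an error of $\Os(|\zeta|\rho(\rho+|\zeta|)^2)$, it therefore changes $\tilde\bw$ by
\[
\zeta\bmm-\left(\zeta\bmm+b_k\zeta\bh+\zeta^2\bh\right)+\left(b_k\zeta+\tfrac12\zeta^2\right)\bh=-\tfrac12\zeta^2\bh~.
\]
The Jacobian of $\tilde\bw$ with respect to $\bw$ is $I+\Os(\norm{\bb}^2)$. Including the second half, we obtain
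\[
\Delta\tilde\bw=\zeta'\nabla p-\tfrac12\zeta^2\bh+\Os\left(\eta\rho^3+\eta\zeta^2+\eta P(\rho+\eta)^2\right).
\]
Define $\bv$ by $\Delta\bv=\E_t\Delta\tilde\bw$. Then \eqref{eq:v} follows from \eqref{eq:mom}, \eqref{eq:zeta} and $\rho^3\leq\eta^{1/5}\lambda$. The same display gives $\Delta\tilde\bw=\Os(\eta)$ and $\E_t\norm{\Delta\tilde\bw}=\Os(\mu)$, so $\E_t\norm{\Delta\tilde\bw}^2=\Os(\eta\mu)$.

Since $\partial p/\partial w_k=P$ and $\alpha\geq1/N$, the last coordinate of \eqref{eq:v} gives $\Delta v_k\leq-\eta P/(2N)+\Os(\eta\lambda)$. As $(\tau'-1)\eta\lambda\leq N$, summing yields
\begin{equation}\label{eq:clock}
\sum_{t<\tau'}\mu(t)\leq2N\left(v_k(1)-v_k(\tau')\right)+\Os(1)~.
\end{equation}
The process $\tilde\bw-\bv$, stopped at $\tau'$, is a martingale. Hence $\E v_k(\tau')=\E\tilde w_k(\tau')=\Os(1)$, which proves the first claim. This martingale therefore has second moment $\Os(\eta)$, and by Doob's inequality its norm stays below $\eta^{1/4}$ with probability $1-\Os(\sqrt\eta)$. The remaining claims follow from $\tilde\bw-\bw=\Os((\rho+\eta)^2)$ and \eqref{eq:clock}.
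\end{proof}

The loss restrains only one linear combination of the biases, namely $q$. We now show that the others do not drift away.

\begin{lemma}\label{lem:b}
With probability $1-\Os(\eta^{1/10})$, we have $\tau'=\tau$ and $\norm{\bb(\tau)}\leq\rho$.
\end{lemma}
\begin{proof}
Let $Q=q^2/K\leq\norm{\bb}^2$ and $\Psi=\norm{\bb}^2-Q$. Consider first a time $t<\tau'$ with $P\leq3\kappa$. Then $q=\Os(\sqrt\lambda)$, and $\E_t\zeta^4=\Os(\eta^4q^4+\eta^4/B^2)=\Os(\eta^2\lambda^2)$.

The first half of the update adds $2\zeta q+\zeta^2\norm{\ba}^2$ to $\norm{\bb}^2$. It adds $\zeta K_1+\Os(\zeta^2)$ to $K$, where $K_1$ is the derivative of $K$ in the direction $(\bmm,\ba)$. Each term of $K_1$ contains a factor $\bmm$, so $K_1=\Os(\rho)$. By \eqref{eq:qstep}, the first half changes $Q$ by
\[
2\zeta q+\zeta^2K-\zeta q^2K_1/K^2+\Os\left(\zeta^2(|q|+|\zeta|)(\rho+|\zeta|)\right).
\]
Along the second half, the biases are fixed and have norm $\Os(\rho+|\zeta|)$, the value of $q$ is $\Os(\sqrt\lambda+|\zeta|)$, and $\nabla_{\bw}Q=\Os(|q|\norm{\bb})$. Altogether,
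\[
\Delta\Psi=-\zeta^2\norm{\bmm}^2+\zeta q^2K_1/K^2+\Os\left((\zeta^2+\eta P)(\sqrt\lambda+|\zeta|)(\rho+|\zeta|)\right).
\]
The first term is non-positive, and the second has conditional mean $\Os(\eta|q|^3\rho)$. Applying H\"older's inequality to the third, we get $\E_t\Delta\Psi\leq\Os(\rho\sqrt\lambda\,\mu)=\Os(\lambda^{9/10}\mu)$. We also have $\E_tQ(t+1)=\Os(\lambda)$.

To cover all values of $P$, let $\chi$ equal $1$ for $P\leq\kappa$, equal $0$ for $P\geq2\kappa$, and be linear in $P$ in between. The process $L=\norm{\bb}^2-\chi Q$ is non-negative, starts at zero, and satisfies
\[
\Delta L=\chi\,\Delta\Psi+(1-\chi)\,\Delta\norm{\bb}^2-Q(t+1)\,\Delta\chi~.
\]
We have just bounded the first term. For the second, $1-\chi\leq P/\kappa$, and $\E_t\Delta\norm{\bb}^2\leq\Os(\eta\lambda)$ by \eqref{eq:mom}. The third vanishes unless $P\in[\kappa/2,3\kappa]$, in which case $\Delta\chi=\Os(\eta P)$ by \eqref{eq:basic}. Thus $\E_t\Delta L\leq\Os(\lambda^{9/10}\mu)$ for all $t<\tau'$, and \lemref{lem:w} gives $\E L(\tau')=\Os(\lambda^{9/10})$.

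On the event of \lemref{lem:q} we have $\tau'=\tau$, and $\norm{\bb(\tau)}>\rho$ implies $L(\tau)\geq\rho^2-\Os(\lambda)\geq\lambda^{4/5}/2$. Markov's inequality completes the proof.
\end{proof}

From now on we work on the events of Lemmas \ref{lem:w} and \ref{lem:b}. Write $u_i=w_i^2$ and $v=v_k$, and define
\[
g(t)=2\eta\sum_{s<t}\alpha(s)P(s)v(s)~,\quad d_j(t)=\eta\lambda\sum_{s<t}\nu(s)a_j(s)^2~,\quad D_i=\sum_{j<i}d_j~,\quad\Lambda=\sum_{i<k}D_i~.
\]
Here $g$ is the shrinkage caused by the loss, which is common to all layers, and $D_i$ is the shrinkage of layer $i$ caused by the noise. Indeed, $\Delta(v_i^2)=2w_i\Delta v_i+\Os(\eta^{1/4}\mu)$, while $w_ih_i=\sum_{j<i}a_j^2$ and $w_i\,\partial p/\partial w_i=p=Pv+\Os(\eta^{1/4}P)$. Substituting \eqref{eq:v} and summing gives
\begin{equation}\label{eq:u}
\left|u_i(t)-\left(u_i(1)-g(t)-D_i(t)\right)\right|\leq\omega\qquad(i\leq k,~t\leq\tau)~.
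\end{equation}

We record three facts for later use. First, $1+z\leq e^z$ and \eqref{eq:u} show that for any interval $I$ of indices,
\begin{equation}\label{eq:up}
\prod_{l\in I}u_l(t)\leq\Ocal(1)\exp\Big(-\frac12\sum_{l\in I}(g(t)+D_l(t))\Big)\qquad\text{if }g(t)\geq-1/k~.
\end{equation}
In particular, all blocks are then $\Ocal(1)$. Second, if $\min_{i<k}u_i(t)=\Omega(1)$, then for $s\leq t$ and $I\subseteq\{1,\ldots,k-1\}$, the inequality $\log z\leq z-1$ gives
\begin{equation}\label{eq:low}
\sum_{l\in I}\log\frac{u_l(s)}{u_l(t)}\leq\Ocal(1)\cdot\left(1+k\max\{g(t)-g(s),0\}+\Lambda(t)\right).
\end{equation}
Third, $h_k=Sw_k$, where $S=\sum_{j<k}\prod_{j<l<k}u_l\geq1$. Whenever $t<\tau$ and $P\geq\lambda k^{-\Ocal(1)}$, the error in \eqref{eq:v} and the error from replacing $w_k$ by $v$ total at most $\eta\alpha P/2$. At such times,
\begin{equation}\label{eq:last}
v(t+1)\leq\left(1-\tfrac12\eta\lambda\nu S\right)v(t)-\tfrac12\eta\alpha P~.
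\end{equation}

\subsubsection{Before the Sign Change}

Let $t_1$ be the first time at which $v\leq0$ or $t=\tau$. Up to $t_1$, both $g$ and the $D_i$ are non-decreasing. So all blocks are $\Ocal(1)$, and \eqref{eq:u} gives $g+D_k\leq2$. Since $w_k\geq-\omega$ before $t_1$, we also have $\alpha,\nu=\Theta(1)$ there.

\begin{lemma}\label{lem:profile}
For $t\leq t_1$ and $n<k$, we have $D_{n+1}^2\leq\Ocal(1)\,d_n$. Consequently, $D_i=\Ocal(1/(k-i))$ for all $i<k$, and $\Lambda=\Ocal(\log k)$.
\end{lemma}
\begin{proof}
For $j\leq i<k$, let $R_{ji}=\prod_{j<l\leq i}u_l$, so that $\Delta d_j=R_{ji}\,\Delta d_i$. If $s\leq t\leq t_1$ and $l<k$, then $u_l(t)\leq u_l(s)+2\omega\leq(1+1/k)u_l(s)$. Hence $R_{ji}(t)\leq eR_{ji}(s)$. Multiplying by $\Delta d_i(s)$ and summing over $s<t$ gives $R_{ji}(t)d_i(t)\leq e\,d_j(t)$. Therefore $d_i\,\Delta d_j\leq e\,d_j\,\Delta d_i$, and
\[
D_{n+1}\,\Delta D_{n+1}=\sum_{i,j\leq n}d_j\,\Delta d_i\leq(1+e)\sum_{i\leq n}D_{i+1}\,\Delta d_i
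\leq\Ocal(\Delta d_n)\sum_{i\leq n}D_{i+1}\exp\Big(-\frac12\sum_{l=i+1}^nD_l\Big),
\]
where the last step uses \eqref{eq:up}. In the final sum, the term $i=n$ is at most $2$, and the other terms form a lower Riemann sum for $\int_0^\infty e^{-z/2}dz=2$. Moreover, $(\Delta D_{n+1})^2\leq\Ocal(k^2)(\Delta d_n)^2\leq\Delta d_n$. So $\Delta(D_{n+1}^2)\leq\Ocal(\Delta d_n)$, and summing over time proves the first claim.

If $D_i>0$, then for $i\leq n<k$ we get
\[
\frac1{D_n}-\frac1{D_{n+1}}\geq\frac{d_n}{D_{n+1}^2}=\Omega(1)~.
\]
Summing over $n$ gives $1/D_i=\Omega(k-i)$.
\end{proof}

Let $\ell=\log(1/\lambda)/k$, so that $1/k\leq\ell\leq1/20$.

\begin{lemma}\label{lem:before}
We have $t_1\leq k/(\eta\lambda)$. For all $t\leq t_1$, we have $g\leq5\ell$, $\min_{i<k}u_i=\Omega(1)$ and $P\geq\lambda k^{-\Ocal(1)}$.
\end{lemma}
\begin{proof}
Consider $t\leq\min\{t_1,k/(\eta\lambda)\}$. By \eqref{eq:up}, $\Delta g\leq\Ocal(\eta)e^{-kg/4}$, so $e^{kg/4}$ grows by $\Ocal(k\eta)$ per iteration. Hence $e^{kg/4}\leq\Ocal(k^2/\lambda)\leq\lambda^{-5/4}$, which means that $g\leq5\ell\leq1/4$.

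For $i<k$, \eqref{eq:u} and \lemref{lem:profile} give the two bounds
\[
u_i\geq\tfrac34-D_k-o(1)\qquad\text{and}\qquad u_i\geq u_k+d_{k-1}-o(1)\geq\Omega(D_k^2)-o(1)~.
\]
Using the first if $D_k\leq1/2$ and the second otherwise, we get $u_i=\Omega(1)$.

Next, let $s\leq t$ be the last time with $P(s)\geq\lambda/k^2$. If $s<t$, then $P\leq2\lambda/k^2$ on $[s,t]$, so $g(t)-g(s)=\Ocal(1/k)$. By \eqref{eq:low} and \lemref{lem:profile}, $P(t)\geq\lambda k^{-\Ocal(1)}$.

Finally, while $v>0$ in this range of times, \eqref{eq:last} gives $v(t+1)\leq(1-\Omega(\eta\lambda))v(t)-\eta\lambda k^{-\Ocal(1)}$. Such a sequence can stay positive for only $\Ocal(\log k/(\eta\lambda))$ iterations. So $t_1\leq k/(\eta\lambda)$, and the bounds above hold up to $t_1$.
\end{proof}

\subsubsection{After the Sign Change}

\begin{lemma}\label{lem:after}
We have $\tau\leq k^{\Ocal(1)}/(\eta\lambda)$. At time $\tau$, $\min_{i<k}w_i=\Omega(1)$ and all blocks are at most $k^{\Ocal(1)}$ in absolute value.
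\end{lemma}
\begin{proof}
If $t_1=\tau$, this has already been shown. Otherwise $v$ has just changed sign, so $u_k(t_1)\leq\omega$. Since $D_k-D_i$ is non-decreasing, \eqref{eq:u} gives, for $i<k$ and $t_1\leq t\leq\tau$,
\[
u_i(t)\geq u_i(t)-u_k(t)\geq u_i(t_1)-5\omega~.
\]
Thus the bounds $\min_{i<k}u_i=\Omega(1)$ and $P\geq\lambda k^{-\Ocal(1)}$ persist until $\tau$. By \eqref{eq:last}, $v$ remains non-positive, so $g$ is non-increasing after $t_1$. Let $t_2$ be the first time $t\geq t_1$ at which $P\geq\lambda^{2/3}$ or $t=\tau$.

\emph{Shrinkage on $[t_1,t_2]$.} We show by induction that $g\geq0$ and $\Lambda\leq\Lambda(t_1)+\log k$ on this interval. Suppose that this holds on $[t_1,t)$, where $t_1<t\leq t_2$. At those times $P<\lambda^{2/3}$, so \eqref{eq:low} with $s=1$ gives $\log(1/\lambda)\leq\Ocal(kg+\log k)$. As $\log(1/\lambda)\geq C\log k$ and $C$ is large, it follows that $g=\Omega(\ell)$. In particular $g(t)\geq0$, because $\Delta g=\Os(\eta)$.

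At the same times, \eqref{eq:up} gives $\Delta d_j\leq\Ocal(1)e^{-\Omega(\ell n)}\Delta d_{j+n}$ whenever $j+n<k$. Summing over $j$ yields $\Delta D_{k-n}\leq\Ocal(1)e^{-\Omega(\ell n)}\Delta D_k$, and summing over $n\geq1$ yields $\Delta\Lambda\leq\Ocal(1/\ell)\,\Delta D_k$. On the other hand, $u_k(t)\geq0$ and \eqref{eq:u} imply
\[
D_k(t)-D_k(t_1)\leq g(t_1)-g(t)+3\omega\leq6\ell~.
\]
Hence $\Lambda(t)-\Lambda(t_1)=\Ocal(1)$, which completes the induction.

\emph{Length of $[t_1,t_2]$.} For $t_1\leq t<t_2$ we have $S=\Ocal(k)$ and $|p|=\Ocal(\lambda^{2/3})$, so $\alpha,\nu=\Theta(1)$. By \eqref{eq:last},
\[
|v(t+1)|\geq(1-\Ocal(k\eta\lambda))\,|v(t)|+\eta\lambda k^{-\Ocal(1)}~.
\]
After $1/(\eta\lambda)$ iterations we therefore have $|v|\geq k^{-\Ocal(1)}$, and from then on $\Delta g\leq-\eta\lambda k^{-\Ocal(1)}$. Since $g$ stays in $[0,1/4]$, we conclude that $t_2\leq k^{\Ocal(1)}/(\eta\lambda)$. If $t_2=\tau$, the lemma follows from \eqref{eq:up}.

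\emph{The interval $[t_2,\tau]$.} Otherwise, consider times $t\leq\tau$ within $1/(\eta\lambda^{4/5})$ iterations after $t_2$. Over these times each $D_i$ grows by $\Os(\lambda^{1/5})\leq\omega$, so
\begin{equation}\label{eq:final}
u_i(t)\geq u_i(t_2)+g(t_2)-g(t)-3\omega\qquad(i\leq k)~.
\end{equation}
This implies $P(t)\geq\lambda^{2/3}/2$. As $\sum_{t<\tau}\eta P=\Os(1)$, there can be only $\Os(1/(\eta\lambda^{2/3}))$ such times, far fewer than $1/(\eta\lambda^{4/5})$. So $\tau$ is one of them. This proves the bound on $\tau$, and shows that $\Lambda(\tau)=\Ocal(\log k)$.

It remains to bound the blocks at time $\tau$. If $g(\tau)\geq-1/k$, use \eqref{eq:up}. Otherwise \eqref{eq:final} gives $u_k\geq1/(2k)$. Since $v\leq0$, the weight $w_k$ is negative, and $\alpha>0$ then gives $|p|\leq\beta$. Hence $P=\Ocal(\sqrt k)$. By \eqref{eq:low} with $s=1$, every block of $(w_1,\ldots,w_{k-1})$ is at least $k^{-\Ocal(1)}$. Each such block equals $P$ divided by at most two others, so it is also at most $k^{\Ocal(1)}$. Finally, $|w_k|=|p|/P\leq k^{\Ocal(1)}$.
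\end{proof}

\subsubsection{Putting Everything Together}

By Lemmas \ref{lem:w}, \ref{lem:b} and \ref{lem:after}, with probability $1-\Os(\eta^{1/10})$, conditions (R1) and (R2) hold at time $\tau$, and $\tau\leq k^{\Ocal(1)}/(\eta\lambda)$. This is at most $T_0$, and less than $N/(\eta\lambda)$. So (R3) must have failed. Thus $0<\alpha<1/N$ and $q=\Os(\rho)$ at time $\tau$, and $F(\theta(\tau))\leq N^{-2}$. This proves the first part of the theorem.

For the second part, let $\sigma=0$, and condition on such a history up to time $\tau$. By Lemmas \ref{lem:block} and \ref{lem:after}, there is a radius $R=k^{-\Ocal(1)}$ such that within distance $2R$ of $\theta(\tau)$, the functions $p,q$ and their first two derivatives are bounded by $k^{\Ocal(1)}$, and $|a_1|=|p/w_1|\geq k^{-\Ocal(1)}$. Since $\partial F/\partial w_1=\alpha a_1$ and $\partial F/\partial b_k=q$, we have $\norm{\nabla F}^2\geq k^{-\Ocal(1)}F$ there. Within distance $R$ of $\theta(\tau)$, each step has length at most $R$, and $\E_tr_j^2=2F$ gives $\E_t\norm{\Delta\theta}^2\leq\eta^2k^{\Ocal(1)}F$. At such points, therefore,
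\[
\E_tF(\theta(t+1))\leq(1-\xi)F(\theta(t))~,\qquad\text{where }\xi=\eta k^{-\Ocal(1)}~.
\]
Let $Z_n=(1-\xi)^{-n}F(\theta(\tau+n))$ until the iterates first leave the ball of radius $R$, and $Z_n=0$ from then on. This is a non-negative supermartingale, so it ever exceeds $1$ with probability at most $N^{-2}$. The expected distance traveled up to the exit from the ball is at most
\[
\sum_{n\geq0}\eta k^{\Ocal(1)}(1-\xi)^{n/2}\sqrt{\E Z_n}\leq k^{\Ocal(1)}/N~.
\]
So with probability $1-k^{\Ocal(1)}/N$, the iterates never leave the ball, and $F(\theta(\tau+n))\leq e^{-\xi n}$ for all $n$. The failure probabilities sum to at most $N^{-1/2}$, and the theorem follows with $\gamma=\gamma_0/2$.

\end{document}
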